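\documentclass[letterpaper,12pt]{article}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oS}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\zt}{\widetilde{\bm{z}}}
\newcommand{\zh}{\widehat{\bm{z}}}
\newcommand{\mM}{\bm{M}}

\title{A Short Convergence Proof for\\
Nesterov Acceleration with Operator Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

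\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lee, Ryu, and Yun on Nesterov
acceleration with Operator Decomposition (NOD). The idea is to add a correction
for the monotone component to the classical energy of Nesterov's method. The
corrected energy interlaces with their Lyapunov function, so the theorem splits
into two elementary inequalities, one using only strong convexity and
monotonicity and the other only Lipschitz bounds. No numerically tuned constant
is needed. The proof recovers the original statement exactly and extends it to
all step sizes $\eta$ with
\[
\eta L_{\phi} + 6 L_{\oS}\sqrt{\eta/\mu} \le 1,
\]
where the gradient component comes from a $\mu$-strongly convex,
$L_\phi$-smooth function and the monotone component is $L_{\oS}$-Lipschitz.
For $L_{\oS}=0$, this range includes Nesterov's step size $1/L_\phi$.
\end{abstract}

\section{Introduction}

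We study the problem
\[
\underset{\vz\in\R^d}{\mathrm{find}}\quad \nabla\phi(\vz)+\oS(\vz)=\bm 0,
\]
where $\phi\colon\R^d\to\R$ is smooth and strongly convex and
$\oS\colon\R^d\to\R^d$ is monotone and Lipschitz. The choice $\oS=\bm 0$ gives
the minimization problem solved by Nesterov's accelerated gradient method (NAG)
\cite{nesterov04}, and skew linear operators $\oS$ cover minimax problems with
bilinear coupling.

In 2026, Lee, Ryu, and Yun \cite{lry26} proposed NOD, which is NAG with one
evaluation of $\oS$ added to each step. Their main result
\cite[Theorem~4.1]{lry26} states that a five-term Lyapunov function $\Psi_k$
satisfies
\[
\Psi_{k+1}\le(1-\sqrt{\eta\mu})\,\Psi_k
\qquad\text{whenever}\qquad
\eta\le C\min\Bigl\{\frac1{L_\phi},\frac{\mu}{L_{\oS}^2}\Bigr\},
\]
with $C\approx0.026$. The proof is a long computation whose error terms are
balanced by taking $\sqrt C$ to be the root of a cubic. Since $\Psi_k$ has a
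negative term, a second computation is needed to deduce that the iterates
converge. Accelerated rates for other algorithms that exploit this structure
appear in \cite{chenwei23,clo17,jin22,li23}, but we know of no other proof of
the theorem for NOD.

In this work, we prove the theorem by finding a simpler quantity $\Lambda_k$
such that
\[
\Lambda_{k+1}\;\le\;\Psi_{k+1}\;\le\;(1-\sqrt{\eta\mu})\,\Lambda_k .
\]
These two inequalities correspond to the descent step and the convexity step in
the potential-function proof for NAG \cite{bansal19,wilson21}, and $\Lambda_k$
is the energy of that proof plus a correction. Monotonicity shows directly that
$\Lambda_k$ is at least $5/6$ of the classical energy, which removes the second
computation as well.

We obtain the same contraction of the same $\Psi_k$, for a larger set of step
sizes, along with an explicit error bound in terms of the starting point.
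No result of \cite{lry26} is assumed.

\section{Preliminaries}

We collect the assumptions and the elementary facts that we use. Norms and
inner products are Euclidean.

\subsection{Functions}

Throughout, $\phi$ is $\mu$-strongly convex and has an $L_\phi$-Lipschitz
gradient, with $0<\mu\le L_\phi$. We use this only through the standard bounds
\cite[Section~2.1]{nesterov04}
\begin{align}
2\phi(\vz')&\ge2\phi(\vz)+2\inner{\nabla\phi(\vz),\vz'-\vz}
   +\mu\norm{\vz'-\vz}^2,\label{eq:sc}\\
2\phi(\vz')&\le2\phi(\vz)+2\inner{\nabla\phi(\vz),\vz'-\vz}
   +L_\phi\norm{\vz'-\vz}^2,\label{eq:smooth}
\end{align}
valid for all $\vz,\vz'\in\R^d$. We also recall that if $\alpha+\beta=1$, then
\begin{equation}
\norm{\alpha\vz+\beta\vz'}^2
=\alpha\norm{\vz}^2+\beta\norm{\vz'}^2-\alpha\beta\norm{\vz-\vz'}^2.
\label{eq:comb}
\end{equation}

\subsection{Operators}

Throughout, $\oS$ is monotone and $L_{\oS}$-Lipschitz with $L_{\oS}\ge0$,
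meaning that
\[
\inner{\oS(\vz)-\oS(\vz'),\vz-\vz'}\ge0,\qquad
\norm{\oS(\vz)-\oS(\vz')}\le L_{\oS}\norm{\vz-\vz'}
\]
for all $\vz,\vz'\in\R^d$. The map $\mathrm{id}-\gamma(\nabla\phi+\oS)$ is then
a contraction for small $\gamma>0$, so $\nabla\phi+\oS$ has exactly one zero
$\vz_\star$.

\subsection{Normalized decompositions}
\label{sec:normal}

Following \cite{lry26}, put
\[
\hat\phi(\vz)=\phi(\vz)-\phi(\vz_\star)
   -\inner{\nabla\phi(\vz_\star),\vz-\vz_\star},\qquad
\hat\oS(\vz)=\oS(\vz)-\oS(\vz_\star),
\]
so that $\nabla\hat\phi+\hat\oS=\nabla\phi+\oS$. We call a problem
\emph{normalized} if
\[
\mu=1,\qquad \vz_\star=\bm0,\qquad \phi(\bm0)=0,\qquad
\nabla\phi(\bm0)=\oS(\bm0)=\bm0 .
\]
In that case $2\phi(\vz)\ge\norm{\vz}^2$ and $\inner{\oS(\vz),\vz}\ge0$ for all
$\vz$. Any problem is normalized by passing to $\hat\phi(\vz_\star+\cdot)/\mu$
and $\hat\oS(\vz_\star+\cdot)/\mu$. If the step size $\eta$ is replaced by
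$\eta\mu$ at the same time, then the numbers $\eta\mu$, $\eta L_\phi$, and
$L_{\oS}\sqrt{\eta/\mu}$ do not change.

\section{ODE formulation}

This section explains where $\Lambda_k$ comes from and is not needed for the
proofs. For a normalized problem, the ODE of \cite{lry26} can be written as
\[
\dot{\vz}=\vv-\vz,\qquad \dot{\vv}=\vz-\vv-\nabla\phi(\vz)-\oS(\vv).
\]
(For skew linear $\oS$, this is the flow of Chen and Wei \cite{chenwei23}.)
By \eqref{eq:sc}, the energy $E=\norm{\vv}^2+2\phi(\vz)$ satisfies
\begin{align*}
\dot E&=\norm{\vz}^2-\norm{\vv}^2-\norm{\vv-\vz}^2
   -2\inner{\nabla\phi(\vz),\vz}-2\inner{\oS(\vv),\vv}\\
&\le-E-2\inner{\oS(\vv),\vv}\le-E .
\end{align*}
The operator $\oS$ does no harm because its value is paired with the point at
which it is evaluated.

In discrete time, we will see that these two points differ by a multiple of the
previous step. Monotonicity then leaves a single inner product, between the
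current value of $\oS$ and the previous step. We put this inner product into
the energy, together with a multiple of the squared step to keep the sum
nonnegative. The result is $\Lambda_k$.

\section{Algorithm}

Starting from $\vz_0=\zt_0=\zh_0$, NOD \cite{lry26} computes, for $k\ge0$,
\begin{equation}
\begin{aligned}
\vz_{k+1}&=\zt_k-\eta\vg_k,\qquad \vg_k=\nabla\phi(\zt_k)+\oS(\zh_k),\\
\zt_{k+1}&=\vz_{k+1}+\tau(\vz_{k+1}-\vz_k),\\
\zh_{k+1}&=\zt_{k+1}+\theta(\zt_{k+1}-\zt_k),
\end{aligned}
\label{eq:nod}
\end{equation}
with parameters
\[
\alpha=\sqrt{\eta\mu},\qquad\beta=1-\alpha,\qquad
\tau=\frac{\beta}{1+\alpha},\qquad\theta=\frac\beta\alpha .
\]
We set $\vg_{-1}=\bm0$. The classical energy of NAG is
\[
E_k=\mu\norm{\vv_k-\vz_\star}^2+2\hat\phi(\vz_k),
\qquad\text{where}\quad \vv_k=\zt_k+\frac1\alpha(\zt_k-\vz_k).
\]

\begin{theorem}
\label{thm:main}
Let $\eta>0$ and $q$ satisfy
\begin{equation}
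L_{\oS}\sqrt{\eta/\mu}\;\le\;q\;\le\;\frac{1-\eta L_\phi}{6}.
\label{eq:step}
\end{equation}
Along the iterates \eqref{eq:nod}, define for $k\ge0$
\begin{align*}
\Lambda_k&=E_k-2\eta\inner{\hat\oS(\zh_k),\vg_{k-1}}
   +q\eta\norm{\vg_{k-1}}^2,\\
\Psi_{k+1}&=\mu\norm{\vv_{k+1}-\vz_\star}^2+2\hat\phi(\zt_k)
   -\eta\norm{\vg_k}^2\\
&\quad+(1-\eta\mu)\sqrt{\mu/\eta}\,\norm{\zt_k-\vz_k}^2
   +q\eta(1-\sqrt{\eta\mu})\norm{\vg_{k-1}}^2 .
\end{align*}
Then $\Lambda_{k+1}\le\Psi_{k+1}\le(1-\sqrt{\eta\mu})\Lambda_k$ for all
$k\ge0$. In particular,
\[
\Psi_{k+1}\le(1-\sqrt{\eta\mu})\,\Psi_k\qquad\text{for all }k\ge1 .
\]
\end{theorem}

This contains \cite[Theorem~4.1]{lry26}. That theorem asserts the last
inequality for $k\ge2$, $\eta\le C\min\{1/L_\phi,\mu/L_{\oS}^2\}$, and
$q=B(1-\eta L_\phi)$, where $1-C=\sqrt C(C+6)$ and $B=\sqrt C/(1-C)$.
These choices satisfy \eqref{eq:step}, because
\[
L_{\oS}\sqrt{\eta/\mu}\le\sqrt C=B(1-C)\le q
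\qquad\text{and}\qquad B=\frac1{C+6}\le\frac16 .
\]

\begin{proof}
The normalization of Section~\ref{sec:normal} translates the iterates and
divides $E_k$, $\Lambda_k$, and $\Psi_k$ by $\mu$. We may therefore assume that
the problem is normalized, so $\eta=\alpha^2$. By \eqref{eq:step} we have
$\eta L_\phi\le1$, and hence $0<\alpha\le1$. Put
\[
\va_k=\alpha\vg_k,\qquad
\vm_k=\frac{\zt_k-\vz_k}{\alpha}=\vv_k-\zt_k,\qquad
\vu_k=\zt_k+\beta\vm_k=\alpha\zt_k+\beta\vv_k .
\]
In this notation,
\begin{align*}
\Lambda_k&=\norm{\vv_k}^2+2\phi(\vz_k)
   -2\alpha\inner{\oS(\zh_k),\va_{k-1}}+q\norm{\va_{k-1}}^2,\\
\Psi_{k+1}&=\norm{\vv_{k+1}}^2+2\phi(\zt_k)-\norm{\va_k}^2
   +\alpha(1-\alpha^2)\norm{\vm_k}^2+q\beta\norm{\va_{k-1}}^2 .
\end{align*}
The first line of \eqref{eq:nod} gives $\vz_{k+1}-\vz_k=\alpha(\vm_k-\va_k)$
and $\zt_{k+1}-\zt_k=\alpha(\vm_{k+1}-\va_k)$, so the other two lines become
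\[
\vm_{k+1}=\tau(\vm_k-\va_k),\qquad
\zh_{k+1}=\zt_{k+1}+\beta(\vm_{k+1}-\va_k)=\zt_k+\vm_{k+1}-\va_k .
\]
Using $(1+\alpha)\tau=\beta$ and $\vm_0=\va_{-1}=\bm0$, we get for all $k\ge0$
\begin{align}
\vv_{k+1}&=\zt_k+(1+\alpha)\vm_{k+1}-\alpha\va_k=\vu_k-\va_k,\label{eq:v}\\
\zh_k&=\zt_k+\beta(\vm_k-\va_{k-1})=\vu_k-\beta\va_{k-1},\label{eq:zh}\\
\zh_k-\zh_{k+1}&=(1+\tau)\va_k+\alpha\tau\vm_k-\beta\va_{k-1}.\label{eq:inc}
\end{align}

\medskip\noindent
\emph{Strong convexity and monotonicity give $\Psi_{k+1}\le\beta\Lambda_k$.}
By \eqref{eq:v},
\[
\norm{\vv_{k+1}}^2-\norm{\va_k}^2
=\norm{\vu_k}^2-2\alpha\inner{\nabla\phi(\zt_k),\vu_k}
   -2\alpha\inner{\oS(\zh_k),\vu_k}.
\]
The three terms on the right satisfy
\begin{align*}
\norm{\vu_k}^2
 &=\beta\norm{\vv_k}^2+\alpha\norm{\zt_k}^2-\alpha\beta\norm{\vm_k}^2,\\
-2\alpha\inner{\nabla\phi(\zt_k),\vu_k}
 &\le2\beta\phi(\vz_k)-2\phi(\zt_k)-\alpha\norm{\zt_k}^2
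   -\alpha^2\beta\norm{\vm_k}^2,\\
-2\alpha\inner{\oS(\zh_k),\vu_k}
 &\le-2\alpha\beta\inner{\oS(\zh_k),\va_{k-1}} .
\end{align*}
The first line is \eqref{eq:comb}. For the second, write
$\alpha\vu_k=\alpha\zt_k+\beta(\zt_k-\vz_k)$ and apply \eqref{eq:sc} at
$\vz=\zt_k$, with weight $\alpha$ for $\vz'=\bm0$ and weight $\beta$ for
$\vz'=\vz_k$. The third follows from \eqref{eq:zh} and
$\inner{\oS(\zh_k),\zh_k}\ge0$. Sum the three lines, note that
$\alpha\beta+\alpha^2\beta=\alpha(1-\alpha^2)$, and add
$q\beta\norm{\va_{k-1}}^2$ to both sides. The result is
$\Psi_{k+1}\le\beta\Lambda_k$.

\medskip\noindent
\emph{The Lipschitz bounds give $\Lambda_{k+1}\le\Psi_{k+1}$.}
By definition,
\begin{align*}
\Lambda_{k+1}-\Psi_{k+1}
&=2\phi(\vz_{k+1})-2\phi(\zt_k)-2\alpha\inner{\oS(\zh_{k+1}),\va_k}\\
&\quad+(1+q)\norm{\va_k}^2-\alpha(1-\alpha^2)\norm{\vm_k}^2
   -q\beta\norm{\va_{k-1}}^2 .
\end{align*}
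Since $\vz_{k+1}=\zt_k-\alpha\va_k$ and
$\alpha\nabla\phi(\zt_k)=\va_k-\alpha\oS(\zh_k)$, inequality \eqref{eq:smooth}
gives
\[
2\phi(\vz_{k+1})-2\phi(\zt_k)
\le2\alpha\inner{\oS(\zh_k),\va_k}-(2-\eta L_\phi)\norm{\va_k}^2 .
\]
Since $\alpha L_{\oS}\le q$ and $0\le\tau\le1$, identity \eqref{eq:inc} gives
\begin{align*}
2\alpha\inner{\oS(\zh_k)-\oS(\zh_{k+1}),\va_k}
&\le2q\norm{\va_k}\bigl(2\norm{\va_k}+\alpha\tau\norm{\vm_k}
   +\beta\norm{\va_{k-1}}\bigr)\\
&\le q\bigl(5\norm{\va_k}^2+\alpha\tau\norm{\vm_k}^2
   +\beta\norm{\va_{k-1}}^2\bigr),
\end{align*}
where the last step uses $2xy\le x^2+y^2$ and $\alpha\tau+\beta\le1$. Therefore
\[
\Lambda_{k+1}-\Psi_{k+1}
\le-(1-\eta L_\phi-6q)\norm{\va_k}^2
   -\alpha(1-\alpha^2-q\tau)\norm{\vm_k}^2\le0,
\]
by \eqref{eq:step} and $q\tau\le\tau\le1-\alpha\le1-\alpha^2$.
\end{proof}

To pass from Theorem~\ref{thm:main} to the iterates, we compare $\Lambda_k$
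with the classical energy. Since $\Psi_k\ge\Lambda_k$, this also bounds
$\Psi_k$ from below.

\begin{lemma}
\label{lem:lower}
In the setting of Theorem~\ref{thm:main}, every $k\ge0$ satisfies
\[
\Lambda_k\ge(1-q)E_k\qquad\text{and}\qquad
E_k\ge\mu\norm{\zt_k-\vz_\star}^2 .
\]
\end{lemma}

\begin{proof}
Keep the normalization and notation of the previous proof. Both $\vz_k$ and
$\vv_k$ have squared norm at most $E_k$. So do $\zt_k$ and $\vu_k$, which lie
on the segment between them. This proves the second claim. By \eqref{eq:zh} and
monotonicity,
\[
2\alpha\inner{\oS(\zh_k),\va_{k-1}}
\le2\alpha\inner{\oS(\vu_k),\va_{k-1}}
\le2q\norm{\vu_k}\norm{\va_{k-1}}
\le qE_k+q\norm{\va_{k-1}}^2,
\]
which proves the first. (If $\beta=0$, then $\zh_k=\vu_k$ and the leftmost
inequality is an equality.)
\end{proof}

The complexity bound of \cite[Corollary~4.3]{lry26} follows, now with explicit
constants.

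\begin{corollary}
\label{cor:rate}
If $\eta>0$ and $\eta L_\phi+6L_{\oS}\sqrt{\eta/\mu}\le1$, then
\[
\mu\norm{\zt_k-\vz_\star}^2\le E_k\le\tfrac65(1-\sqrt{\eta\mu})^kE_0
\qquad\text{for all }k\ge0,
\]
where $E_0\le(\mu+L_\phi)\norm{\vz_0-\vz_\star}^2$. In particular, if
$1/\sqrt{\eta\mu}=\sqrt{L_\phi/\mu}+6L_{\oS}/\mu$, then
$\norm{\zt_K-\vz_\star}^2\le\epsilon$ as soon as
\[
K\ge\biggl(\sqrt{\frac{L_\phi}{\mu}}+\frac{6L_{\oS}}{\mu}\biggr)
\log\frac{6E_0}{5\mu\epsilon}.
\]
\end{corollary}

\begin{proof}
Take $q=L_{\oS}\sqrt{\eta/\mu}\le1/6$. Since $\Lambda_0=E_0$,
Theorem~\ref{thm:main} and Lemma~\ref{lem:lower} give
$(1-q)E_k\le\Lambda_k\le\beta^kE_0$. The bound on $E_0$ follows from
\eqref{eq:smooth}. The particular step size satisfies
$\sqrt{\eta L_\phi}+6q=1$, hence $\eta L_\phi+6q\le1$, and we finish with
$\beta^K\le e^{-\alpha K}$.
\end{proof}

For $\oS=\bm0$ we may take $q=0$ and $\eta=1/L_\phi$. Then $\Lambda_k=E_k$, and
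Theorem~\ref{thm:main} gives the classical estimate
$E_{k+1}\le(1-\sqrt{\mu/L_\phi})E_k$ for NAG with no loss in the constant.

\subsection{Bilinear coupling case}

Let $\mathcal L(\vx,\vy)=g(\vx)+\vx^\top\mM\vy-h(\vy)$, where $g$ and $h$ have
strong convexity constants $\mu_x,\mu_y$ and smoothness constants $L_x,L_y$,
and $\mM$ has operator norm at most $L_{xy}$. As in \cite[Section~4.1]{lry26},
we use the variables $(\sqrt{\mu_x}\,\vx,\sqrt{\mu_y}\,\vy)$. The saddle
operator then has the form $\nabla\phi+\oS$ with $\oS$ skew linear and
\[
\mu=1,\qquad L_\phi=\max\Bigl\{\frac{L_x}{\mu_x},\frac{L_y}{\mu_y}\Bigr\},
\qquad L_{\oS}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}} .
\]
By Corollary~\ref{cor:rate}, NOD brings
$\mu_x\norm{\vx-\vx_\star}^2+\mu_y\norm{\vy-\vy_\star}^2$ down to $\epsilon$
once
\[
K\ge\biggl(\max\Bigl\{\sqrt{\frac{L_x}{\mu_x}},\sqrt{\frac{L_y}{\mu_y}}\Bigr\}
+\frac{6L_{xy}}{\sqrt{\mu_x\mu_y}}\biggr)\log\frac{6E_0}{5\epsilon},
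\]
which is an explicit form of \cite[Corollary~4.4]{lry26}.

\subsection{Relation to earlier proofs}

The algorithm and the function $\Psi_k$ are due to Lee, Ryu, and Yun
\cite{lry26}. Their proof also contains \eqref{eq:v}--\eqref{eq:inc} in other
notation, and it invokes the assumptions on $\phi$ and $\oS$ at the same pairs
of points as our proof of Theorem~\ref{thm:main}. The arguments differ in three
ways.

First, \cite{lry26} compares $\Psi_{k+1}$ with $\Psi_k$ directly, in one
computation involving $\vg_k$, $\vg_{k-1}$, and $\vg_{k-2}$. The squared norm
is expanded with $\nabla\phi$ and $\oS$ separated, and the squares are
reassembled later. Here $\Lambda_k$ divides the comparison into two independent
inequalities. Expanding around $\vu_k$ keeps $\norm{\va_k}^2$ whole, and the
first inequality leaves no remainder to estimate.

Second, \cite{lry26} absorbs the three terms arising from \eqref{eq:inc} by
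three separately weighted estimates. The equation for $C$ is the condition that
makes them compatible. Here the observation $\alpha\tau+\beta\le1$ handles all
three at once and leads to \eqref{eq:step}.

Third, the lower bound on $\Psi_k$ in \cite[Lemma~4.2]{lry26} rests on an
implicit inequality for $\norm{\vg_{k-1}}^2$ and three further numerical
conditions on $C$. Lemma~\ref{lem:lower} replaces it by a different lower
bound, which comes from monotonicity between $\zh_k$ and $\vu_k$ and imposes no
extra condition.

Several ingredients are older. The energy $E_k$ and its two-step analysis are
standard for NAG \cite{bansal19,nesterov04,wilson21}. In \eqref{eq:v} and
\eqref{eq:zh}, two steps leave the same point $\vu_k$, one with the current
direction and one with the previous direction. This is the pattern of Popov's
method \cite{popov80}, which Li et al.\ \cite{li23} combined with acceleration
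in a different algorithm. Adding an inner product and a squared step to an
energy is a device familiar from the analysis of the forward-reflected-backward
method by Malitsky and Tam \cite{malitskytam20}. Chen and Wei \cite{chenwei23}
also use a corrected energy in the skew linear case.

\section{Conclusion}

The convergence theorem for NOD follows from the two steps of the classical
proof for NAG, once the energy records the offset between the point at which
$\oS$ is evaluated and the point with which its value is paired. This gives the
contraction of \cite{lry26} under the single condition
$\eta L_\phi+6L_{\oS}\sqrt{\eta/\mu}\le1$, and it reduces exactly to Nesterov's
estimate when $\oS$ vanishes. We do not claim that the constant $6$ is the best
possible.

\end{document}
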